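# Truncated Kernel Stochastic Gradient Descent without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-pass supervised learning on spheres when the risk may have many local minima. Bai, Christmann and Shi proved that truncated kernel stochastic gradient descent (SGD) has excess risk of order $n^{-2r/(2r+1)}$, up to logarithms, if the loss is convex on the whole range of predictions. Here $r$ is the regularity of the minimizer relative to a kernel of capacity $s>1/2$. We give non-convex versions of both parts of their theorem and raise the exponent to its minimax value. If the loss is Lipschitz and the conditional risk has a nondegenerate global minimum, a localized algorithm attains the rate $n^{-4sr/(4sr+1)}$, with no logarithm and no knowledge of $r$. Under a continuity condition, even its leading constant cannot be improved by any estimator. If the minimum is allowed to be degenerate or non-unique, a lifted algorithm attains the optimal exponent $\min\{4sr/(4sr+1),1/2\}$ for sufficiently smooth losses.

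## 1 Introduction

Measurements indexed by direction or by position on the globe often arrive in long streams and contain gross errors. Robust regression limits the effect of such errors through bounded or slowly growing losses, which are non-convex. Let $(X_i,Y_i)\in\mathbb S^{d-1}\times\mathcal Y$ be independent samples from an unknown distribution $\rho$. Reading each sample once, we want to approach the global minimum of
$$\mathcal E(f)=\mathbb E_\rho[\ell(f(X),Y)].$$

Bai, Christmann and Shi [2] analyze truncated kernel SGD (T-kernel SGD) for this problem. Their Theorem 1 has two parts.

- **(a)** If the loss is smooth and strongly convex on the prediction range and $r\ge1/2$, the suffix average has excess risk $O(n^{-2r/(2r+1)}\log n)$. The last iterate loses one more logarithm.
- **(b)** If the loss is convex and Lipschitz, the excess risk has a quadratic upper bound, and $r<1/2$, the rate is $O(n^{-2r/(2r+1)})$.

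Both parts tune the algorithm to $r$, and both need convexity for every response $y$. The Cauchy and Welsch losses are admitted in [2] by confining predictions and responses to $[-1/3,1/3]$, where these losses are convex. This excludes the outliers for which they were designed. We remove that restriction and obtain faster rates.

### 1.1 Related Works and Discussion

Put $\beta=2sr$, so that $\beta>r$. For least squares, one-pass series methods attain the rate $n^{-2\beta/(2\beta+1)}$ [3, 5, 24], and online-to-batch methods can adapt to the smoothness [16]. Zhan [23] obtains this rate for the pinball loss. All these losses are convex. The optimality asserted in [2] is in the capacity-independent sense.

For non-convex losses, sieve estimators have fast rates [21], but they presuppose global minimization of the empirical risk. The chaining algorithm of [4] for Lipschitz losses uses exponentially many experts. Ciliberto, Rosasco and Rudi [6] represent a smooth loss as an inner product and obtain the rate $n^{-1/4}$, assuming regularity of the conditional mean of the embedded response. We also use an inner-product representation, but assume regularity only of the minimizer.

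Exact minimax constants originate with Pinsker [17]. They are known for batch regression with non-uniform designs [12, 22], for a known likelihood [9], and for white noise on the sphere [14]. Phase-space formulas for such constants appear in [1]. We are not aware of an earlier one-pass method that attains the minimax rate, or its constant, over these classes when the risk has spurious local minima.

### 1.2 Algorithm Overview and Main Contributions

*Localized T-kernel SGD* first uses a small table of loss values to find a thin tube around the minimizer. It then runs T-kernel SGD at several truncation levels, with the gradient modified outside the tube, and learns how to combine the results. Theorem 1(a) gives its rate. This also supplies an adaptive guarantee of the kind left for future work in [2], although our procedure differs from the one proposed there. Theorem 2 shows that its leading constant is optimal.

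*Lifted T-kernel SGD* is for problems in which no tube can be identified. It predicts the Chebyshev moments of a probability measure on the prediction range, which makes the loss linear. Theorem 1(b) gives its rate.

Several ingredients are borrowed. Refining a pilot estimate is classical. We also use unweighted truncated kernels with steps of order $1/i$ [5], iterate averaging [19], frequency blocks [10], aggregation by stochastic approximation [13], and the van Trees argument [11]. The lifting draws on [6, 15, 18, 20], and its constraint is handled as in [7].

Section 2 describes the losses and the algorithms, and Section 3 states the results. The Appendix contains the proofs.

## 2 Preliminaries and Algorithm

### 2.1 Loss Functions

Fix $B>0$ and $A\ge2$. Predictions lie in $[-B,B]$, and $\mathbb E_x$ denotes expectation under the conditional law of $Y$ given $X=x$.

**Assumption 1** (Lipschitz loss). There is a measurable $\psi$ with $|\psi|\le A$ such that $\ell(u,y)-\ell(u',y)=\int_{u'}^u\psi(v,y)\,dv$ for all $u,u'\in[-B,B]$ and $y\in\mathcal Y$.

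**Assumption 2** (Nondegenerate global minimum). There is $f^*$ with $\|f^*\|_\infty\le B-1/A$ such that, for almost every $x$:

(a) $\mathbb E_x[\ell(u,Y)-\ell(f^*(x),Y)]\ge (u-f^*(x))^2/(2A)$ for all $u\in[-B,B]$;

(b) for all $u'<u$ within distance $1/A$ of $f^*(x)$,
$$\mathbb E_x[\psi(u,Y)-\psi(u',Y)]\ge\frac{u-u'}A,\qquad \mathbb E_x|\psi(u,Y)-\psi(u',Y)|\le A(u-u').$$

Away from $f^*(x)$, the conditional risk may have any number of local minima. For suitable $A$ and $B$, examples include:

- the Cauchy, Welsch and Tukey losses with Gaussian noise of any variance;
- the same losses with independent skewed or multimodal noise, if the expected loss has a unique global minimizer with positive second derivative;
- the pinball loss, if the conditional density is bounded above and below near the quantile.

The hypotheses of [2, Theorem 1(a)] imply Assumptions 1 and 2. Indeed, under either alternative of the regularity condition in [2], the derivative of $\mathcal E$ at $f^*$ vanishes in the direction of every point of the RKHS ball. It therefore vanishes on every spherical harmonic, so $\mathbb E_x\psi(f^*(x),Y)=0$ almost everywhere. Pointwise strong convexity and smoothness then give (a) and (b).

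Our second setting requires neither uniqueness nor curvature of the minimum. The constant $C_0=C_0(d)>1$ is defined in (2.3).

**Assumption 3** (Smooth loss). For an integer $\kappa\ge d+3$, the derivatives of $\ell(\cdot,y)$ of orders $1,\dots,\kappa$ are continuous and bounded by $A$ on $[-B,B]$. For almost every $x$, $f^*(x)$ is a minimizer of the conditional risk on $[-B,B]$, and $\|f^*\|_\infty\le B/C_0$.

### 2.2 Spherical Radial Basis Functions

Let $q=d-1\ge1$, let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $\|\cdot\|$ be the norm of $L^2(\sigma)$. Write $P_k$ for the projection onto the space $\mathcal H_k^d$ of harmonics of degree $k$. Its kernel $K_k$ satisfies $K_k(x,x)=\dim\mathcal H_k^d$.

The space $\Pi_L^d$ of polynomials of degree at most $L$ has dimension $N_L\sim\nu_L:=2L^q/q!$. Its projection $\Pi_L$ has kernel $D_L=\sum_{k\le L}K_k$, and
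$$\|D_L(x,\cdot)\|^2=N_L,\qquad \|h\|_\infty\le\sqrt{N_L}\,\|h\|\quad(h\in\Pi_L^d).\tag{2.1}$$

As in [2], regularity is measured through a kernel $\sum_ka_kK_k$ with $a_k>0$, $a_kN_k^{2s}\to l\in(0,\infty)$ and $s>1/2$. Set $\|f\|_{\mathcal W^r}^2=\sum_ka_k^{-2r}\|P_kf\|^2$. With $\beta=2sr$, this is comparable to $\sum_kN_k^{2\beta}\|P_kf\|^2$, so
$$\|f-\Pi_Lf\|\le CN_L^{-\beta}\|f\|_{\mathcal W^r}.\tag{2.2}$$
For $\beta>1/2$, the space $\mathcal W^r$ embeds in a Hölder space. By [8, Section 2.6], there are linear operators $U_L$, $L\ge1$, with constants depending only on $d$, such that
$$U_Lf\in\Pi_{2L}^d,\qquad\|U_Lf\|_\infty\le C_0\|f\|_\infty,\qquad\|f-U_Lf\|\le C\|f-\Pi_Lf\|.\tag{2.3}$$

### 2.3 Localized T-kernel SGD

The inputs are the sample size $n$, the range $B$, and a memory exponent $\theta\in(0,1)$. Put $\lambda=\lceil\log n\rceil$, $n_1=\lfloor n/\lambda\rfloor$ and $m=n-2n_1$. The three stages use consecutive groups of $n_1$, $m$ and $n_1$ samples. We renumber the samples within each stage.

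**Stage I.** Divide each face of $[-1,1]^d$ into $\lceil(n^\theta/\lambda^3)^{1/q}\rceil^q$ equal cubes and project them radially. This partitions the sphere into cells of measure $\asymp\lambda^3n^{-\theta}$ and diameter $O(\lambda^3n^{-\theta/q})$.

Take a grid of $O(\lambda^3)$ points in $[-B,B]$ with mesh at most $\lambda^{-3}$. For each cell $\Omega$ and grid point $u$, accumulate $\sum_i\mathbf 1_\Omega(X_i)(\ell(u,Y_i)-\ell(0,Y_i))$. On $\Omega$, let $\tilde f$ equal a minimizing grid point.

Let $\pi_x$ be the projection of $\mathbb R$ onto $I_x=[\tilde f(x)-2/\lambda,\tilde f(x)+2/\lambda]\cap[-B,B]$. For $0<\omega\le1$, define
$$\psi_\omega(u;x,y)=\psi(\pi_xu,y)+\omega(u-\pi_xu).$$

**Stage II.** For all $c,L\in\{1,2,4,\dots\}$ with $cN_L\le n^\theta$, run in parallel, from $f_0=0$,
$$f_i=f_{i-1}-\gamma_i\,\psi_1(f_{i-1}(X_i);X_i,Y_i)\,D_L(X_i,\cdot),\qquad\gamma_i=\frac c{i+c^2N_L}.\tag{2.4}$$
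Keep the averages $\bar f^{c,L}=m^{-1}\sum_{i=0}^{m-1}f_i$.

**Stage III.** Call the level sets of $k\mapsto\lfloor\lambda\log(1+k)\rfloor$ *blocks*. Let $\mathcal V$ be the span of the functions $h\sum_{k\in\mathcal K}P_k\bar f^{c,L}$ over all $h\in\Pi_\lambda^d$, blocks $\mathcal K$ and runs $(c,L)$. Let $D_{\mathcal V}$ be the kernel of the orthogonal projection $\Pi_{\mathcal V}$. Counting generators and using (2.1) gives
$$\int D_{\mathcal V}(x,x)\,d\sigma=\dim\mathcal V\le C\lambda^{d+3},\qquad D_{\mathcal V}(x,x)\le Cn^\theta.\tag{2.5}$$
From $g_0=0$, run
$$g_i=g_{i-1}-\frac{\lambda^4}n\,\psi_{1/\lambda}(g_{i-1}(X_i);X_i,Y_i)\,D_{\mathcal V}(X_i,\cdot).$$
The output is $\hat f_n(x)=\pi_x(g_{n_1}(x))$.

The table has $O(n^\theta)$ entries. Summing two geometric series shows that the runs have $O(n^\theta)$ coefficients in total. A basis of $\mathcal V$ is stored through its polylogarithmically many generators, whose Gram matrix is computed exactly by a product Gauss rule with $O(n^\theta)$ nodes. Each harmonic of degree at most $L$ costs $O(L)$ operations [2]. For fixed $d$, the method therefore stores $O(n^\theta)$ numbers and takes time $O(n^{1+\theta d/(d-1)})$, the same orders as in [2].

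### 2.4 Lifted T-kernel SGD

Under Assumption 3, expand $\ell(u,y)=\sum_{j\ge0}c_j(y)\mathsf T_j(u/B)$ in Chebyshev polynomials. With $J=\lceil n^{1/(2\kappa-2)}\rceil$, set
$$\Phi(u)=\big(j^{1-\kappa}\mathsf T_j(u/B)\big)_{j=1}^J,\qquad\mathbf c(y)=\big(j^{\kappa-1}c_j(y)\big)_{j=1}^J.$$
Let $\mathcal C\subset\mathbb R^J$ be the convex hull of $\Phi([-B,B])$, and let $P_{\mathcal C}$ be the projection onto it. Define the convex loss
$$\tilde\ell(v,y)=\langle\mathbf c(y),v\rangle+|\mathbf c(y)|\operatorname{dist}(v,\mathcal C).$$

Let $L$ be the smallest power of two with $N_L\ge n^{1/(2\beta+1)}$. Put $\beta_1=\min\{\beta,1\}$, $\varrho^2=\sum_{i=1}^{N_L}i^{-2\beta_1}$, and
$$K^{(j)}=\varsigma_j^{-1}\sum_{k\le2jL}N_k^{-2\beta_1}K_k,$$
where $\varsigma_j$ is chosen so that $K^{(j)}(x,x)=1$. Start from $F_0=0$. At step $i$, take a subgradient $\mathbf g_i$ of $\tilde\ell(\cdot,Y_i)$ at $F_{i-1}(X_i)$ and update
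$$F_{i,j}=F_{i-1,j}-\frac\varrho{\sqrt n}\,\mathbf g_{i,j}\,K^{(j)}(X_i,\cdot),\qquad1\le j\le J.\tag{2.6}$$

Let $\bar F=n^{-1}\sum_{i<n}F_i$. Choose, measurably in $x$, a probability measure $\mathsf m_x$ on $[-B,B]$ with $\int\Phi\,d\mathsf m_x=P_{\mathcal C}\bar F(x)$. By Carathéodory's theorem, $J+1$ atoms suffice. Draw one independent uniform variable $U\in(0,1)$, and let $\hat f_n^{\rm lift}(x)$ be the $U$-quantile of $\mathsf m_x$.

This method stores $O(J^dN_L)$ coefficients. For the Cauchy and Welsch losses $\kappa$ is arbitrary, so the storage is $O(n^{1/(2\beta+1)+\epsilon})$ for any $\epsilon>0$. Each step also needs $J$ Chebyshev coefficients and one projection onto $\mathcal C$, which is a Toeplitz semidefinite program of order $J+1$. We treat these operations as exact.

## 3 Theoretical Results

**Assumption 4.** The samples are i.i.d., and $X$ has a density $p$ with respect to $\sigma$ satisfying $1/A\le p\le A$.

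The non-spherical domains of [2] are covered by applying our results to the image of $X$ on the sphere.

### 3.1 Optimal Rates for Excess Risk

**Theorem 1.** *Suppose that Assumption 4 holds and $\|f^*\|_{\mathcal W^r}\le R$ for some $r>0$. Put $\beta=2sr$.*

*(a) Suppose that Assumptions 1 and 2 hold, and that $\beta>1/2$ or $\theta>1/(2\beta+1)$. Then*
$$\mathbb E[\mathcal E(\hat f_n)-\mathcal E(f^*)]\le C\big(n^{-\frac{2\beta}{2\beta+1}}+n^{-2\beta\theta}\big).$$

*(b) Under Assumption 3,*
$$\mathbb E[\mathcal E(\hat f_n^{\rm lift})-\mathcal E(f^*)]\le C\begin{cases}n^{-\frac{2\beta}{2\beta+1}},&\beta<1/2,\\ \sqrt{\log n/n},&\beta=1/2,\\ n^{-1/2},&\beta>1/2.\end{cases}$$
*Suppose instead, as in [2, Theorem 1(b)], that $\ell(\cdot,y)$ is convex and $A$-Lipschitz on $\mathbb R$ and that $\mathcal E(f)-\mathcal E(f^*)\le A\|f-f^*\|^2$ on $\mathcal W^r$. Then the same bound holds for $\bar F$ computed with $J=1$ and $\tilde\ell=\ell$.*

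*The constants depend only on $A,B,R,d,r,\theta,\kappa$ and $\{a_k\}$.*

With the choice $\theta=1/(2s(2r+1))$ of [2] and $r\ge1/2$, part (a) gives $n^{-2r/(2r+1)}$. Thus the logarithms and the convexity are removed at the same cost in time and memory.

A larger $\theta$ gives a polynomial gain. The single choice $\theta=1/2$ yields $n^{-4sr/(4sr+1)}$ simultaneously for all $r\ge1/2$ and $s>1/2$. For example, when $r=s=1$ the exponent rises from $2/3$ to $4/5$. Part (a) also covers $r<1/2$, including discontinuous minimizers. In part (b), the exponent exceeds $2r/(2r+1)$ for every $r<1/2$.

The rate $n^{-2\beta/(2\beta+1)}$ is optimal by Theorem 2 below. That lower bound applies to part (b) too, since its proof uses only uniformly small perturbations of a reference minimizer, which may be zero for the logistic loss.

The rate $n^{-1/2}$ in (b) is also optimal, for $B$ and $R$ large enough. Take $\ell(u,y)=1+y\sin u$ and $Y=\pm1$ independent of $X$, with mean $\pm\frac12n^{-1/2}$. The minimizers are the constants $\mp\pi/2$, and the two excess risks of any function sum to $n^{-1/2}$. The two sample laws have bounded Kullback–Leibler divergence, so the two-point bound applies.

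If $n$ is not known in advance, restarting at powers of two preserves Theorem 1.

### 3.2 Optimality of the Leading Constant

For a distribution satisfying Assumptions 2 and 4, write
$$G_\rho(u,x)=p(x)\,\mathbb E_x\psi(u,Y),\qquad V_\rho(x)=p(x)\,\mathbb E_x\psi(f^*(x),Y)^2.$$
Fix a reference distribution $\rho_\circ$ with minimizer $f_\circ\in\mathcal W^r$. Put $G_\circ=G_{\rho_\circ}$ and $V=V_{\rho_\circ}$.

**Assumption 5.** The distribution $\rho_\circ$ satisfies Assumptions 2 and 4 with $A/2$ in place of $A$, and $V$ is bounded away from zero. There are a continuous function $H$ and a concave modulus of continuity $w$ such that, for almost every $x$ and all $|z|,|z'|\le2/A$,
$$|G_\circ(f_\circ(x)+z,x)-G_\circ(f_\circ(x)+z',x)-H(x)(z-z')|\le w(|z|\vee|z'|)\,|z-z'|.$$

For $R,\delta>0$, let $\mathcal P_\delta$ consist of all $\rho$ satisfying Assumptions 2 and 4 such that $\|f^*-f_\circ\|_{\mathcal W^r}\le R$ and, almost everywhere, $V_\rho\le V+\delta$ and
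$$|G_\rho(f^*(x)+z,x)-H(x)z|\le(\delta+w(|z|))|z|\qquad(|z|\le1/A).\tag{3.1}$$
Define
$$\mathcal I=\int VH^{\frac1{2\beta}-1}d\sigma,\qquad\mathfrak C=\frac12\big((2\beta+1)l^{2r}R^2\big)^{\frac1{2\beta+1}}\Big(\frac{\beta\,\mathcal I}{\beta+1}\Big)^{\frac{2\beta}{2\beta+1}}.$$

**Theorem 2.** *Suppose that Assumptions 1 and 5 hold and $1/(2\beta+1)<\theta<1$. Then*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}n^{\frac{2\beta}{2\beta+1}}\sup_{\rho\in\mathcal P_\delta}\mathbb E[\mathcal E(\hat f_n)-\mathcal E(f^*)]\le\mathfrak C.$$
*Conversely, for every $\delta>0$,*
$$\liminf_{n\to\infty}n^{\frac{2\beta}{2\beta+1}}\inf_{\check f}\sup_{\rho\in\mathcal P_\delta}\mathbb E[\mathcal E(\check f)-\mathcal E(f^*)]\ge\mathfrak C,$$
*where the infimum is over all estimators with values in $[-B,B]$.*

The competitors may store the whole sample, solve non-convex problems exactly, and know $\rho_\circ$, $r$ and $R$. For least squares with uniform design and constant noise variance, $\mathfrak C$ is Pinsker's constant.

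## 4 Conclusion

Convexity is not needed for optimal one-pass learning on spheres. Under a nondegenerate global minimum, non-convexity, streaming and adaptation have no cost in the rate. If the curvature is continuous, they have no cost in the constant either. Without nondegeneracy, a moment lifting gives the optimal exponent for smooth losses.

Our results concern fixed dimension, and the logarithmic tuning is not designed for small samples. The lifted method is randomized and uses $\beta$. We do not know whether its smoothness requirement on the loss can be removed at comparable cost.

## A Appendix

Throughout, $n$ is sufficiently large and $\mu=A^{-2}$. Constants $C$ do not depend on $n$ or on the run $(c,L)$, and they are uniform over the distributions considered.

### A.1 Preliminaries

Let $\mathcal B=\{x:|\tilde f(x)-f^*(x)|>1/\lambda\}$ be the set where localization fails, and put $b=\sigma(\mathcal B)$.

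**Lemma A.1.** *Under the hypotheses of Theorem 1(a), $\lambda^2\,\mathbb Eb=o(n^{-2\beta/(2\beta+1)})$, uniformly in $\rho$.*

*Proof.* We first choose a function $g$ whose oscillation on each cell is at most $\lambda^{-3}$. If $\beta>1/2$, Hölder continuity allows $g=f^*$. Otherwise, take $g=U_Lf^*$ with $L=\lceil n^{\theta/q}\lambda^{-7}\rceil$. Bernstein's polynomial inequality on great circles makes $g$ $CL$-Lipschitz, so its oscillation is at most $C\lambda^{-4}$. In this case, (2.2) and (2.3) give $\|f^*-g\|^2\le\lambda^Cn^{-2\beta\theta}$.

Each summand in the table is bounded and has variance at most $C\sigma(\Omega)$. By Bernstein's concentration inequality, an entry divided by $n_1$ deviates from its mean by more than $\lambda^{-3}\sigma(\Omega)$ with probability at most $2\exp(-n^{1-\theta}\lambda^{-4}/C)$. With probability at least $1-1/n$, no entry does so. We work on this event.

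Call $\Omega$ regular if $\int_\Omega|f^*-g|^2d\sigma\le\lambda^{-6}\sigma(\Omega)$. On a regular cell, some grid point $u$ satisfies $\int_\Omega|f^*-u|\,d\sigma\le3\lambda^{-3}\sigma(\Omega)$. By Assumption 1, the excess risk of $u$ on $\Omega$ is at most $C\lambda^{-3}\sigma(\Omega)$. The same then holds for $\tilde f$, so Assumption 2(a) gives
$$\int_\Omega|\tilde f-f^*|^2d\sigma\le C\lambda^{-3}\sigma(\Omega).$$
Since $\tilde f$ is constant on $\Omega$, it follows that $\sup_\Omega|\tilde f-g|\le C\lambda^{-3/2}\le1/(2\lambda)$.

Thus $\mathcal B$ is covered by the irregular cells and the set $\{|f^*-g|>1/(2\lambda)\}$. Markov's inequality gives $\mathbb Eb\le(\lambda^6+4\lambda^2)\|f^*-g\|^2+1/n$, which proves the claim in both cases. ∎

We next replace the tube by one that is correct everywhere. Let $I_x^*=I_x$ for $x\notin\mathcal B$, and $I_x^*=[f^*(x)-2/\lambda,f^*(x)+2/\lambda]$ otherwise. This interval contains the $1/\lambda$-neighborhood of $f^*(x)$ and lies in its $3/\lambda$-neighborhood. Define $\psi_\omega^*$ like $\psi_\omega$, using $I_x^*$. Then
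$$|\psi_\omega-\psi_\omega^*|\le C\mathbf 1_{\mathcal B}(x),\qquad|\psi_\omega(u;x,y)|\le C(1+|u-f^*(x)|).\tag{A.1}$$

Put $G_\omega(u,x)=p(x)\mathbb E_x\psi_\omega^*(u;x,Y)$, and write $G_\omega(f)$ for $x\mapsto G_\omega(f(x),x)$. By Assumption 2, the conditional risk is continuously differentiable near its interior minimizer. Hence
$$G_\omega(f^*)=0,\qquad\omega\mu\le\frac{G_\omega(u,x)-G_\omega(u',x)}{u-u'}\le A^2\quad\text{for all real }u\ne u'.\tag{A.2}$$
Given Stage I, (A.1) shows that for fixed $f$ and any finite-dimensional polynomial space $\mathcal V$,
$$\big\|\mathbb E[\psi_\omega(f(X);X,Y)D_{\mathcal V}(X,\cdot)]-\Pi_{\mathcal V}G_\omega(f)\big\|\le C\sqrt b.\tag{A.3}$$

### A.2 Proof of Theorem 1(a)

Define the surrogate risk
$$\mathcal Q(f)=\int\!\!\int_{f^*(x)}^{f(x)}G_{1/\lambda}(u,x)\,du\,d\sigma(x).$$
By (A.2),
$$\frac\mu{2\lambda}\|f-f^*\|^2\le\mathcal Q(f)\le\frac{A^2}2\|f-f^*\|^2.\tag{A.4}$$

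Let $c$ be the smallest power of two above the constant $c_0$ of Lemma A.3. Let $L$ be the largest power of two with $cN_L\le\min\{n^\theta,n^{1/(2\beta+1)}\}$. Then $N_L$ has the order of this minimum. Lemmas A.1 and A.3, together with (2.2), give
$$\mathbb E\|\bar f^{c,L}-f^*\|^2\le C\big(n^{-2\beta/(2\beta+1)}+n^{-2\beta\theta}\big).$$
Since $\bar f^{c,L}\in\mathcal V$, the result follows from (A.4) and Lemmas A.4 and A.1. ∎

#### A.2.1 Technical Results

For a run $(c,L)$, write $N=N_L$, $\varepsilon_i=\gamma_iN$ and $\alpha^2=\|f^*-\Pi_Lf^*\|^2+b\le C$. Then
$$c\varepsilon_i\le c\varepsilon_0=1,\qquad\frac1m\sum_{i<m}\sqrt{\varepsilon_i}\le2\sqrt{\frac{cN}m},\qquad\frac1m\sum_{i<m}\varepsilon_i\le\frac{2c\lambda N}m.\tag{A.5}$$
We write $\mathbb E_{i-1}$ for expectation conditional on everything before step $i$.

**Lemma A.2.** *Let $c\ge4/\mu$, and let $y_i$ be a fixed nonnegative combination of $1,\gamma_i,\gamma_i^2$. If $x_0\le y_0$ and $x_i\le(1-\mu\gamma_i)x_{i-1}+\gamma_iy_i$, then $x_i\le2y_i/\mu$.*

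*Proof.* With $j=i+c^2N$, we have $y_{i-1}\le(1-1/j)^{-2}y_i$. Since $\mu c\ge4$, also $1-\mu c/j\le(1-\mu c/(2j))(1-1/j)^2$. Hence $(1-\mu\gamma_i)y_{i-1}\le(1-\mu\gamma_i/2)y_i$, and induction applies. ∎

**Lemma A.3.** *There is a constant $c_0\ge4/\mu$ such that, for $c\ge c_0$ and conditionally on Stage I,*
$$\mathbb E\|f_i-f^*\|^2\le C(\alpha^2+c\varepsilon_i),\qquad\mathbb E\|\bar f^{c,L}-f^*\|^2\le C(\alpha^2+c^2N/m).$$

*Proof.* Put $u_i=f_i-\Pi_Lf^*$. By (A.2), $\|G_1(\Pi_Lf^*)\|\le A^2\alpha$. Expanding the square in (2.4) and using (2.1) and (A.1)–(A.3) gives
$$\mathbb E_{i-1}\|u_i\|^2\le(1-2\mu\gamma_i)\|u_{i-1}\|^2+C\gamma_i\alpha\|u_{i-1}\|+C\gamma_i\varepsilon_i(1+\|u_{i-1}\|^2).$$
Since $\varepsilon_i\le1/c_0$, for $c_0$ large the right side is at most $(1-\mu\gamma_i)\|u_{i-1}\|^2+C\gamma_i(\alpha^2+\varepsilon_i)$. Apply Lemma A.2 with $y_i=C(\alpha^2+c\varepsilon_i)$. The second bound follows from Minkowski's inequality and (A.5). ∎

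**Lemma A.4.** *Conditionally on Stages I and II,*
$$\mathbb E[\mathcal E(\hat f_n)-\mathcal E(f^*)]\le(1+C\lambda^6n^{\theta-1})\min_{\mathcal V}\mathcal Q+C\lambda^2b+C\lambda^{d+8}/n.$$

*Proof.* Let $g$ minimize $\mathcal Q$ on $\mathcal V$, so that $\Pi_{\mathcal V}G_{1/\lambda}(g)=0$. By (A.4), $\|g-f^*\|^2\le C\lambda\mathcal Q(g)\le C\lambda\mathcal Q(0)\le C\lambda$.

Put $u_i=g_i-g$ and $\gamma=\lambda^4/n$. By (2.5) and (A.1)–(A.3),
$$\mathbb E_{i-1}\|u_i\|^2\le\Big(1-\frac{2\mu\gamma}\lambda+C\gamma^2n^\theta\Big)\|u_{i-1}\|^2+C\gamma\sqrt b\,\|u_{i-1}\|+C\gamma^2\big(\lambda^{d+3}+n^\theta\lambda\mathcal Q(g)\big).$$
The middle term is at most $\frac{\mu\gamma}{2\lambda}\|u_{i-1}\|^2+C\gamma\lambda b$, and $\gamma n^\theta\lambda\to0$. The contraction factor is therefore at most $1-\mu\gamma/\lambda$. Iterating gives
$$\mathbb E\|u_{n_1}\|^2\le C\lambda e^{-\lambda^2/C}+C\lambda^2b+C\lambda\gamma\big(\lambda^{d+3}+n^\theta\lambda\mathcal Q(g)\big).$$
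Stationarity of $g$ and (A.2) imply $\mathcal Q(g_{n_1})\le\mathcal Q(g)+A^2\|u_{n_1}\|^2/2$.

For $x\notin\mathcal B$, the value $\hat f_n(x)$ lies between $f^*(x)$ and $g_{n_1}(x)$, and $G_{1/\lambda}=G_\rho$ on $I_x$. Hence $\mathcal E(\hat f_n)-\mathcal E(f^*)\le\mathcal Q(g_{n_1})+Cb$. ∎

### A.3 Proof of Theorem 1(b)

Integrating the Fourier coefficients of $t\mapsto\ell(B\cos t,y)$ by parts gives $|c_j(y)|\le Cj^{-\kappa}$ for $j\ge1$. Hence $|\mathbf c(y)|\le C$ and
$$|\ell(u,y)-c_0(y)-\langle\mathbf c(y),\Phi(u)\rangle|\le CJ^{1-\kappa}\le Cn^{-1/2}.$$
The loss $\tilde\ell$ is $C$-Lipschitz. It satisfies $\tilde\ell(v,y)\ge\langle\mathbf c(y),P_{\mathcal C}v\rangle$, with equality for $v\in\mathcal C$.

Put $g=U_Lf^*$, which takes values in $[-B,B]$. Let $F^\circ=\Phi\circ g$ and $\tilde{\mathcal E}(F)=\mathbb E\tilde\ell(F(X),Y)$. Averaging over $U$ gives
$$\mathbb E_U\mathcal E(\hat f_n^{\rm lift})-\mathcal E(g)\le\tilde{\mathcal E}(\bar F)-\tilde{\mathcal E}(F^\circ)+Cn^{-1/2}.\tag{A.6}$$

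Recursion (2.6) is stochastic subgradient descent in the product of the RKHSs of the $K^{(j)}$. The squared norm there is
$$\|F\|_*^2=\sum_j\varsigma_j\sum_{k\le2jL}N_k^{2\beta_1}\|P_kF_j\|^2.$$
This space contains $F^\circ$, because $\mathsf T_j(g/B)$ has degree at most $2jL$. With $\gamma=\varrho/\sqrt n$, convexity and $K^{(j)}(x,x)=1$ give
$$\mathbb E_{i-1}\|F_i-F^\circ\|_*^2\le\|F_{i-1}-F^\circ\|_*^2-2\gamma\big(\tilde{\mathcal E}(F_{i-1})-\tilde{\mathcal E}(F^\circ)\big)+C\gamma^2.$$
Summing and applying Jensen's inequality yields
$$\mathbb E\tilde{\mathcal E}(\bar F)-\tilde{\mathcal E}(F^\circ)\le\frac{\|F^\circ\|_*^2}{2\gamma n}+C\gamma.\tag{A.7}$$

It remains to bound $\|F^\circ\|_*$. Let $h=\mathsf T_j(g/B)$. For $2^i\le L$, the polynomial $\mathsf T_j(U_{2^i}f^*/B)$ has degree at most $j2^{i+1}$. Since $|\mathsf T_j'|\le j^2$ on $[-1,1]$,
$$\|h-\Pi_{j2^{i+1}}h\|\le\frac{j^2}B\|U_Lf^*-U_{2^i}f^*\|\le Cj^2\|f^*-\Pi_{2^i}f^*\|.$$
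Split the degrees into $k\le2j$ and the ranges $j2^{i+1}<k\le j2^{i+2}$. As $\|h\|\le1$,
$$\sum_kN_k^{2\beta_1}\|P_kh\|^2\le Cj^{2q\beta_1+4}\Big(1+\sum_{i\ge0}2^{2iq\beta_1}\|f^*-\Pi_{2^i}f^*\|^2\Big)\le Cj^{2q\beta_1+4}.$$
In the last step, exchanging summations bounds the series by $C\sum_kN_k^{2\beta_1}\|P_kf^*\|^2\le CR^2$.

Considering $\beta_1$ below, at and above $1/2$ shows that
$$\varsigma_j\le\sum_{i\le N_{2jL}}i^{-2\beta_1}\le Cj^{2q(1-\beta_1)}\varrho^2.$$
Since $\kappa\ge q+4$, we obtain $\|F^\circ\|_*^2\le C\varrho^2\sum_jj^{2q+6-2\kappa}\le C\varrho^2$.

Taylor's formula at the interior minimizer gives $\mathcal E(g)-\mathcal E(f^*)\le C\|g-f^*\|^2\le CN_L^{-2\beta}$. Together with (A.6) and (A.7), this bounds the excess risk by $C(\varrho/\sqrt n+N_L^{-2\beta})$. In the three cases of the theorem, $\varrho^2$ has order $N_L^{1-2\beta}$, $\log N_L$ and $1$. This proves the stated rates.

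In the convex case, apply (A.7) with $F^\circ=\Pi_Lf^*$. Then $\|F^\circ\|_*^2\le C\varrho^2$ and $\mathcal E(F^\circ)-\mathcal E(f^*)\le CN_L^{-2\beta}$, so the same bound follows. ∎

### A.4 Proof of Theorem 2

Constants may now depend on $\rho_\circ$. Note that $\mu\le H\le A^2$. Define $T=T_n$ by
$$l^{2r}R^2T^{-2\beta}=\frac Tn\,\frac{\beta\,\mathcal I}{(\beta+1)(2\beta+1)}.\tag{A.8}$$
Then $T\asymp n^{1/(2\beta+1)}$ and
$$\frac Tn\,\frac{\beta\,\mathcal I}{\beta+1}=2\mathfrak C\,n^{-\frac{2\beta}{2\beta+1}}.\tag{A.9}$$

For a function $\phi(x,t)$, set $(\phi_Tf)(x)=\sum_k\phi(x,\nu_k/T)P_kf(x)$. Call $\phi$ a *symbol* if it is a finite sum of products of a function in $C(\mathbb S^{d-1})$ and a function in $C_c[0,\infty)$. Functions of $x$ act by multiplication, and $\iint$ denotes integration against $dt\,d\sigma$.

For operators, write $S\simeq S'$ if $S-S'$ has norm $o(1)$ and rank $O(T)$. Its Hilbert–Schmidt norm is then $o(\sqrt T)$. Lemma A.6 gives the rules for computing with symbols.

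#### A.4.1 Upper Bound

We show that $\mathcal V$ contains a close approximation to a spatially varying Pinsker filter applied to one run. All $o(1)$ terms are uniform over $\mathcal P_\delta$.

By (3.1), $|G_{1/\lambda}(f^*(x)+z,x)|\le(H(x)+2\delta)|z|$ when $f^*(x)+z\in I_x^*$. Outside that interval the slope is $p/\lambda\le H$, so the bound holds for all $z$. Thus
$$\mathcal Q(f)\le\tfrac12(1+2A^2\delta)\,\|\sqrt H(f-f^*)\|^2.\tag{A.10}$$

*The filter.* Fix $\epsilon\in(0,1)$. Choose a finite continuous partition of unity $\{\chi_j\}$ and numbers $h_j$ with $h_j\le H\le(1+\epsilon)h_j$ on the support of $\chi_j$. Let $\zeta:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\epsilon/2]$ and to $1$ on $[\epsilon,\infty)$. Put
$$\varphi_j(t)=\zeta(t)\min\{t^{-\beta},h_j^{-1/2}\},\qquad\phi_j(t)=1-t^\beta\varphi_j(t),$$
and let $\phi=\sum_j\chi_j\phi_j$ and $S=\phi_T$. We have $0\le\phi\le1$, and $\phi(x,t)\le(1-t^\beta/\sqrt{H(x)})_+$ for $t\ge\epsilon$. Therefore
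$$\int_0^\infty\phi(x,t)^2dt\le\epsilon+\frac{2\beta^2H(x)^{1/(2\beta)}}{(\beta+1)(2\beta+1)}.\tag{A.11}$$

*The run.* For $M\ge A^{1/\beta}$, let $L$ be the smallest power of two with $\nu_L\ge MT$. Then $N_L\le CMT$ and $\phi_{j,T}\Pi_L=\phi_{j,T}$. For any fixed power of two $c\ge c_0$, the run $(c,L)$ is performed for large $n$, because $\theta>1/(2\beta+1)$.

Write its average as $\bar f=f^*+Z+\Delta$, with $Z$ as in Lemma A.5. Lemmas A.1 and A.5 give
$$\mathbb E\|\Delta\|^2\le C\big(M^{-2\beta}+M/c+Mc\delta^2+o(1)\big)T/n.$$
The norm of $S$ is at most the number of indices $j$. We can thus fix $M$, then $c$, such that for all sufficiently small $\delta\le\epsilon$,
$$\mathbb E\|S\Delta\|^2\le(\epsilon^2+o(1))T/n.\tag{A.12}$$

*Bias.* Let $v=\sum_{\nu_k\ge\epsilon T/2}\nu_k^\beta P_kf^*$. Since $\nu_k^\beta a_k^r\to l^r$ and the $\mathcal W^r$-tail of $f_\circ$ tends to zero, $\|v\|\le l^rR+o(1)$. With $b_j=(\chi_j\sqrt H)^{1/2}$,
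$$\sqrt H(f^*-Sf^*)=T^{-\beta}\sum_jb_j^2\varphi_{j,T}\,v.$$
By Lemma A.6(a), $\sum_jb_j^2\varphi_{j,T}$ differs by $o(1)$ in norm from $\sum_jb_j\varphi_{j,T}b_j$. The latter operator is positive and is bounded above by $\sum_j\chi_j\sqrt{H/h_j}\le\sqrt{1+\epsilon}$. Hence
$$\|\sqrt H(f^*-Sf^*)\|^2\le(1+\epsilon+o(1))\,l^{2r}R^2T^{-2\beta}.\tag{A.13}$$

*Variance.* With $H_L$ as in Lemma A.5, we have $\phi_{j,T}H\,H_L^{-1}\Pi_L=\phi_{j,T}$. Lemma A.6 therefore gives
$$\sqrt H\,S\,H_L^{-1}\Pi_L\simeq H^{-1/2}S\simeq S^*H^{-1/2}.$$
The variable $Z$ is centered with covariance $m^{-1}H_L^{-1}\Pi_LV_\rho\Pi_LH_L^{-1}$, and $m\sim n$. By Lemma A.6(b) and (A.11),
$$\mathbb E\|\sqrt HSZ\|^2\le\frac Tn\Big(\iint\frac{V+\delta}H\phi^2+o(1)\Big)\le\frac Tn\Big(\frac{2\beta^2\mathcal I}{(\beta+1)(2\beta+1)}+C\epsilon+o(1)\Big).$$
Combining this with (A.8), (A.12) and (A.13) gives
$$\mathbb E\|\sqrt H(S\bar f-f^*)\|^2\le\frac Tn\Big(\frac{\beta\,\mathcal I}{\beta+1}+C\epsilon+o(1)\Big).\tag{A.14}$$

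*Approximation in $\mathcal V$.* Choose $\chi_j^{(n)}\in\Pi_\lambda^d$ converging uniformly to $\chi_j$. Let $k_-$ be the least element of the block of $k$, and put $\phi_j^{(n)}=\sum_k\phi_j(\nu_{k_-}/T)P_k$. Since $1+k\le e^{1/\lambda}(1+k_-)$ and $\phi_j\in C_c[0,\infty)$, we have $\|\phi_j^{(n)}-\phi_{j,T}\|\to0$. The function
$$f^\dagger=\bar f-\sum_j\chi_j^{(n)}\big(\bar f-\phi_j^{(n)}\bar f\big)$$
belongs to $\mathcal V$. The operator sending $\bar f$ to $f^\dagger-S\bar f$ has norm $o(1)$ and annihilates all degrees with $\nu_k\le\epsilon T/2$. By Lemma A.3 and (2.2),
$$\mathbb E\|f^\dagger-S\bar f\|^2\le o(1)\big(\mathbb E\|\bar f-f^*\|^2+(\epsilon T)^{-2\beta}\big)=o(T/n).$$
Thus (A.14) also holds with $f^\dagger$ in place of $S\bar f$. Apply (A.10), Lemmas A.4 and A.1, and (A.9). Letting $\delta$ and then $\epsilon$ tend to zero proves the upper bound. ∎

#### A.4.2 Lower Bound

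Fix $\delta>0$ and $\epsilon\in(0,1)$. We choose $z_0>0$ sufficiently small in terms of both.

*A family of distributions.* Put $\psi_\circ(x,y)=\psi(f_\circ(x),y)$, which is conditionally centered under $\rho_\circ$. With expectation under $\rho_\circ$, set
$$\Gamma(z,x)=p(x)\,\mathbb E_x[\psi(f_\circ(x)+z,Y)\psi_\circ(x,Y)].$$
This function is bounded, is $A^3$-Lipschitz on $|z|\le2/A$, and satisfies $\Gamma(0,x)=V(x)$. For $|z|\le z_0$, define
$$\vartheta(z,x)=-G_\circ(f_\circ(x)+z,x)/\Gamma(z,x),$$
and extend $\vartheta$ by constants beyond $\pm z_0$. Then $|\vartheta|\le Cz_0$. By Assumption 5, its Lipschitz constant in $z$ is at most $(1+o(1))H(x)/V(x)$ as $z_0\to0$, uniformly in $x$.

For a function $u$, define
$$d\rho_u=\big(1+\vartheta(u(x),x)\psi_\circ(x,y)\big)d\rho_\circ.$$
This is a probability distribution with the same design density, and
$$G_{\rho_u}(f_\circ(x)+z,x)=G_\circ(f_\circ(x)+z,x)+\vartheta(u(x),x)\Gamma(z,x).$$

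Suppose that $\|u\|_\infty\le z_0$. The last expression vanishes at $z=u(x)$. On $|z|\le2/A$, its difference quotients differ from those of $G_\circ$ by at most $Cz_0$. Since also $d\rho_u/d\rho_\circ\le2$, Assumption 2(b) holds with $f^*=f_\circ+u$. This implies Assumption 2(a) within distance $1/A$ of $f^*(x)$. At a distance $t\ge1/A$, the conditional excess risk is at least $t^2/A-Cz_0\ge t^2/(2A)$.

Furthermore, $V_{\rho_u}\le V+Cz_0$. By subadditivity of $w$, (3.1) holds with $w(z_0)+Cz_0$ in place of $\delta$. Hence $\rho_u\in\mathcal P_\delta$ whenever, in addition, $\|u\|_{\mathcal W^r}\le R$.

Given an estimator $\check f$, let $\check u$ be $\check f-f_\circ$ clipped to $[-z_0,z_0]$. Under such a $\rho_u$,
$$\mathcal E(\check f)-\mathcal E(f^*)\ge\tfrac{1-\epsilon}2\|\sqrt H(\check u-u)\|^2.\tag{A.15}$$
To see this, note that $|\check u-u|\le\min\{|\check f-f^*|,2z_0\}$. Where $|\check f-f^*|\le\sqrt{z_0}$, integrate the version of (3.1) just obtained. Elsewhere, the density-weighted conditional excess risk is at least $z_0/(2A^2)\ge2A^2z_0^2$.

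*The prior.* Let $\phi,\varphi$ be symbols that are polynomial in $x$, with $\varphi\neq0$ and
$$\iint t^{2\beta}\phi^2<\frac{\beta\,\mathcal I}{(\beta+1)(2\beta+1)}.\tag{A.16}$$
Choose $L$ with $N_L=O(T)$ such that $\phi_T$ and $\varphi_T$ annihilate all degrees above $L$. Let $W$ be a standard Gaussian vector in $\Pi_L^d$. Put $u=n^{-1/2}\phi_TW$, and draw the sample from $\rho_u$.

The function $u$ is a polynomial of degree $O(T^{1/q})$, and $u(x)$ is Gaussian with variance at most $CT/n$. Applying (2.1) to $u^j$ gives $\mathbb E\|u\|_\infty^{2j}\le C_jT(T/n)^j$ for every $j$.

On the degrees involved, $T^{-\beta}a_k^{-r}-l^{-r}(\nu_k/T)^\beta\to0$ uniformly. Lemma A.6, (A.8) and (A.16) therefore show that
$$\mathbb E\|u\|_{\mathcal W^r}^2=l^{-2r}\frac{T^{2\beta+1}}n\Big(\iint t^{2\beta}\phi^2+o(1)\Big)$$
has a limit below $R^2$. The map $W\mapsto\|u\|_{\mathcal W^r}$ has Lipschitz constant $O(T^\beta/\sqrt n)=O(T^{-1/2})$. By Gaussian concentration and Markov's inequality, the event $\{\|u\|_\infty\le z_0,\ \|u\|_{\mathcal W^r}\le R\}$ fails with probability smaller than any power of $1/n$. By Cauchy–Schwarz, its complement contributes $o(T/n)$ to
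$$\mathfrak R=\mathbb E\|\sqrt H(\check u-u)\|^2.$$
By (A.15), the maximal excess risk is at least $(1-\epsilon)\mathfrak R/2-o(T/n)$.

*The information inequality.* Let $\mathcal S$ be the gradient in $W$ of the logarithm of the joint density of $W$ and the sample. It equals $-W$ plus $n$ scores, which are independent and centered given $W$. The bounds on $\vartheta$ give, for $h\in\Pi_L^d$,
$$\mathbb E\langle\mathcal S,h\rangle^2\le\|h\|^2+(1+\epsilon)\int\frac{H^2}V(\phi_Th)^2d\sigma.$$
By Lemma A.6,
$$\begin{aligned}\mathbb E\|H^{-1/2}\varphi_T\mathcal S\|^2&\le\|H^{-1/2}\varphi_T\|_{\rm HS}^2+(1+\epsilon)\|HV^{-1/2}\phi_T\varphi_T^*H^{-1/2}\|_{\rm HS}^2\\&\le(1+\epsilon)T\Big(\iint\varphi^2\Big(\frac1H+\frac{H\phi^2}V\Big)+o(1)\Big).\end{aligned}$$
The likelihood is bounded and Lipschitz in $W$, so we may integrate by parts in $W$. This gives
$$\mathbb E\langle\check u-u,\varphi_T\mathcal S\rangle=n^{-1/2}\langle\phi_T,\varphi_T\rangle_{\rm HS}=n^{-1/2}T\Big(\iint\phi\varphi+o(1)\Big).$$
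Cauchy–Schwarz now yields, uniformly over estimators,
$$\frac nT\,\mathfrak R\ge\frac{(\iint\phi\varphi)^2}{(1+\epsilon)\iint\varphi^2(1/H+H\phi^2/V)}-o(1).\tag{A.17}$$

*Optimization.* On $\{\epsilon\le t\le H(x)^{1/(2\beta)}\}$, put
$$\phi^2=\frac V{H^2}\big(\sqrt H\,t^{-\beta}-1\big),\qquad\varphi=\sqrt H\,t^\beta\phi,$$
and set both functions to zero elsewhere. Without the cutoff at $\epsilon$, the two sides of (A.16) would be equal, so (A.16) holds. Both integrals in (A.17) equal
$$\iint_{t\ge\epsilon}\frac VH\Big(1-\frac{t^\beta}{\sqrt H}\Big)_+=\frac{\beta\,\mathcal I}{\beta+1}-O(\epsilon).$$
These two functions are bounded and compactly supported. They are therefore almost-everywhere limits of uniformly bounded symbols that are polynomial in $x$ and have a common compact support. The integrals in (A.16) and (A.17) converge along such approximations. Letting $\epsilon\to0$ and using (A.9) proves the lower bound. ∎

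#### A.4.3 Technical Results

**Lemma A.5.** *Let $\rho\in\mathcal P_\delta$, $c\ge c_0$ and $m\ge c^2N$. Let $H_L=\Pi_LH\Pi_L$ act on $\Pi_L^d$, and put*
$$\xi_i=\psi(f^*(X_i),Y_i)D_L(X_i,\cdot),\qquad Z=-H_L^{-1}\frac1m\sum_{i=1}^m\xi_i.$$
*Conditionally on Stage I,*
$$\mathbb E\|\bar f^{c,L}-f^*-Z\|^2\le C\Big(\alpha^2+\Big(\frac1c+c\delta^2\Big)\frac Nm\Big)+C_{c,\delta}\,\lambda^4\frac{N^2}{m^2}.$$

*Proof.* We compare (2.4) with the linear recursion $z_0=0$, $z_i=z_{i-1}-\gamma_i(H_Lz_{i-1}+\xi_i)$.

*Moments of $z_i$.* Put $\Theta_{j,i}=\prod_{k=j+1}^i(1-\mu\gamma_k)$. Since $\mu c\ge1$, we have $\gamma_j\Theta_{j,i}\le\gamma_i$. Telescoping gives $\sum_{j\le i}\gamma_j\Theta_{j,i}\le1/\mu$. As $\gamma_kA^2\le1$, solving the recursion gives, for fixed $x$,
$$z_i(x)=\sum_{j=1}^i\psi(f^*(X_j),Y_j)h_j(X_j),$$
where the $h_j\in\Pi_L^d$ are deterministic and $\|h_j\|\le\gamma_j\Theta_{j,i}\sqrt N$. The summands are independent and centered. Each is bounded by $A\varepsilon_i$, by (2.1), and their variances sum to at most $C\varepsilon_i$. Hence
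$$\mathbb Ez_i(x)^2\le C\varepsilon_i,\qquad\mathbb Ez_i(x)^4\le C\varepsilon_i^2.\tag{A.18}$$

*Comparison.* Using (3.1) for $|z|\le1/\lambda$ and (A.2) otherwise,
$$|G_1(f^*(x)+z,x)-H(x)z|\le2\delta|z|+A^2\lambda z^2\qquad(z\in\mathbb R).$$
Let $g=\Pi_Lf^*$ and $u_i=f_i-g-z_i$. Then $u_i=u_{i-1}-\gamma_i\eta_i$, where
$$\eta_i=\big[\psi_1(f_{i-1}(X_i);X_i,Y_i)-\psi(f^*(X_i),Y_i)\big]D_L(X_i,\cdot)-H_Lz_{i-1}.$$
By (A.2) and (A.3),
$$\mathbb E_{i-1}\eta_i=\Pi_L\big(G_1(f_{i-1})-G_1(g+z_{i-1})\big)+e_i,\qquad\|e_i\|\le C\alpha+2\delta\|z_{i-1}\|+A^2\lambda\|z_{i-1}^2\|.$$
The first term has inner product at least $\mu\|u_{i-1}\|^2$ with $u_{i-1}$. By (A.18) and $\varepsilon_{i-1}\le2\varepsilon_i$, we have $\mathbb E\|e_i\|^2\le C(\alpha^2+\delta^2\varepsilon_i+\lambda^2\varepsilon_i^2)$.

For $v\in I_x^*$, Assumptions 1 and 2(b) give $\mathbb E_x(\psi(v,Y)-\psi(f^*(x),Y))^2\le2A^2|v-f^*(x)|$. With (A.1) and Lemma A.3, this yields
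$$\mathbb E\|\eta_i\|^2\le CN\,\mathbb E\big[b+\|f_{i-1}-f^*\|+\|f_{i-1}-f^*\|^2\big]+C\varepsilon_i\le CN(\alpha+\sqrt{c\varepsilon_i}).$$
Young's inequality gives $\gamma_i\mathbb E\|\eta_i\|^2\le C(\alpha^2+\delta^2\varepsilon_i)+C_{c,\delta}\varepsilon_i^2$. Consequently,
$$\mathbb E\|u_i\|^2\le(1-\mu\gamma_i)\mathbb E\|u_{i-1}\|^2+\gamma_iy_i,\qquad y_i=C(\alpha^2+\delta^2\varepsilon_i)+C_{c,\delta}\lambda^2\varepsilon_i^2.$$
Enlarge $C_{c,\delta}$ so that $\|u_0\|^2\le y_0$. Let bars denote averages over $0\le i<m$. Lemma A.2, Minkowski's inequality and (A.5) give
$$\mathbb E\|\bar u\|^2\le C(\alpha^2+c\delta^2N/m)+C_{c,\delta}\lambda^4N^2/m^2.$$

*Averaging.* Sum the identity $H_Lz_{i-1}+\xi_i=(z_{i-1}-z_i)/\gamma_i$ over $1\le i\le m$. Since $1/\gamma_{i+1}-1/\gamma_i=1/c$,
$$H_L(\bar z-Z)=\frac{\bar z}c-\frac{z_m}{m\gamma_m}.$$
By (A.18), (A.5) and $m\gamma_m\ge c/2$, we obtain $\mathbb E\|\bar z-Z\|^2\le CN/(cm)$. The claim follows from $\bar f^{c,L}-f^*-Z=\bar u+(g-f^*)+(\bar z-Z)$. ∎

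**Lemma A.6.** *Let $T\to\infty$.*

*(a) If $h\in C(\mathbb S^{d-1})$ and $\phi=\phi(t)\in C_0[0,\infty)$, then $\|h\phi_T-\phi_Th\|\to0$. Consequently, symbols satisfy $\phi_Th\simeq h\phi_T$, $\phi_T^*\simeq\phi_T$ and $\phi_T\varphi_T\simeq(\phi\varphi)_T$.*

*(b) For symbols $\phi,\varphi$ and bounded measurable $v$ on the sphere, $\langle v\phi_T,\varphi_T\rangle_{\rm HS}=T(\iint v\phi\varphi+o(1))$.*

*Proof.* (a) By uniform approximation, we may assume that $h$ is a polynomial, of degree $e$ say. Then $P_{k'}hP_k=0$ for $|k-k'|>e$, so
$$h\phi_T-\phi_Th=\sum_{|i|\le e}\sum_k\big(\phi(\nu_k/T)-\phi(\nu_{k+i}/T)\big)P_{k+i}hP_k.$$
By orthogonality, each inner sum has norm at most $\|h\|_\infty\sup_k|\phi(\nu_k/T)-\phi(\nu_{k+i}/T)|$. This tends to zero because $y\mapsto\phi(2y^q/q!)$ is uniformly continuous. The consequences follow term by term, since a compactly supported multiplier has rank $O(T)$.

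(b) The operator $\phi_T$ has kernel $\sum_k\phi(x,\nu_k/T)K_k(x,x')$. The inner product therefore equals
$$\int v(x)\sum_k\dim\mathcal H_k^d\;(\phi\varphi)(x,\nu_k/T)\,d\sigma(x).$$
Since $N_k\sim\nu_k$, the measures $T^{-1}\sum_k\dim\mathcal H_k^d\,\delta_{\nu_k/T}$ converge vaguely to Lebesgue measure on $[0,\infty)$. This proves (b). ∎
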